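\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Exact Stationarity in Two-stage Stochastic Programming from a Near-optimal Number of Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many scenarios are needed to find a first-stage decision at which the true objective of a two-stage stochastic program has a subgradient of norm at most $\eps$, modulo the constraints? Zhang and Sen state such a guarantee for equality constraints. The best general bound we know of, due to Areces, Duchi and Sommers, is proportional to $n_1/\eps^2$ for $n_1$ first-stage variables. We show that $\tilde O(L^2/\eps^2+\sqrt{n_1}L/\eps)$ scenarios suffice for general recourse with inequality constraints, where $L$ bounds the norm of a second-stage multiplier times the Frobenius norm of the technology matrix. For a smooth first-stage cost, $n_1$ can be replaced by the number of inequalities. It disappears altogether if active constraints are identified up to a tolerance, on which the dependence is polylogarithmic. The term $L^2/\eps^2$ is unavoidable. For general recourse these are bounds on sampling only; for simple recourse the method reduces to a few convex programs.
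\end{abstract}

\section{Introduction}
The subject of this paper is the two-stage stochastic program (SP)
\begin{equation}\label{sp}
\min_{x\in X} f(x)=c(x)+\E[h(x,\omega)],\qquad
X=\{x\in\R^{n_1}:Ax=b,\ x_j\ge0\ (j\in J)\}.
\end{equation}
Here $c$ is a known convex function, $X$ is nonempty, and $p=|J|$ is the number of inequalities. The recourse function is
\[
h(x,\omega)=\min\{g(y):Dy=\xi(\omega)-C(\omega)x,\ y\ge0\},
\]
where $g$ is linear or convex quadratic and $D$ has $m_2$ rows. The distribution is accessible only through independent scenarios, each of which reveals $(\xi(\omega),C(\omega))$. We measure the quality of $x\in X$ by
\[
r_\tau(x)=\min\Big\{\Big\|G+A^T\theta-\sum_{j\in J:\,x_j\le\tau}\gamma_je_j\Big\|:
G\in\partial f(x),\ \theta\text{ free},\ \gamma\ge0\Big\}.
\]
Our main concern is the exact residual $r=r_0=\dist(0,\partial(f+\iota_X)(\cdot))$, where $\iota_X$ is the convex indicator of $X$. For every $\tau\ge0$, the subgradient is one of the true objective, taken at $x$ itself.

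Zhang and Sen \cite{ZS} study \eqref{sp} with their stochastic conjugate subgradient (SCS) method. For $p=0$ they state that it stops after $O(\eps^{-2})$ iterations in expectation, at a point with $r=O(\eps)$ with probability $1-\delta$ \cite[Theorems 4 and 5]{ZS}. They leave inequality constraints open.

We prove a guarantee of this form for the whole of \eqref{sp}, using a different method, the extrapolated sample average (ESA) algorithm. Suppose that second-stage multipliers have norm at most $\Lambda$ and that $\Lambda\|C(\omega)\|_F\le L$. Up to logarithms, the expected number of scenarios is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
First-stage cost & Guarantee & Scenarios\\ \hline
convex & $r\le\eps$ & $L^2/\eps^2+\sqrt{n_1}\,L/\eps$\\
smooth convex & $r\le\eps$ & $L^2/\eps^2+\sqrt{p}\,L/\eps$\\
smooth convex & $r_\tau\le\eps$, small $\tau>0$ & $L^2/\eps^2$\\ \hline
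\end{tabular}
\end{center}
No dimension of the second stage enters except through $L$. Every algorithm needs $\Omega(L^2\eps^{-2}\log(1/\delta))$ scenarios.

Section~\ref{lit} compares these bounds with earlier ones. Section~\ref{alg} describes the algorithm, and Section~\ref{two} adapts it to the structure of \eqref{sp}. The analysis is in Section~\ref{conv}, and Section~\ref{comp} treats computation.

\section{Connections with the literature}\label{lit}
Let $L_0$ denote a Lipschitz constant of the functions $h(\cdot,\omega)$. The proof of \cite[Theorem 5]{ZS} rests on Hoeffding's inequality, which calls for a sample of order $L_0^2\eps^{-2}\log(1/\delta)$. It applies the inequality at an iterate that depends on the same sample. This step needs further justification, because empirical subdifferentials of convex functions need not converge uniformly \cite{TR}. We do not use that theorem. Uniform convergence does hold under Vapnik--Chervonenkis conditions, at dimension-dependent rates \cite{Ruan}.

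Recursive regularization finds a point \emph{close to} one with small residual from $\tilde O(L_0^2/\eps^2)$ samples \cite{AZ,DD,Foster}. This does not control the residual of the returned point, as $|x|$ shows. No method making finitely many local oracle queries can control it in general \cite{KS}.

The closest work is by Areces, Duchi and Sommers. They first proved that the exact residual can be driven to zero, selecting among random candidates with a second sample \cite{ADS1}. They then showed that a randomly tilted sample average approximation (SAA) needs $O(n_1L_0^2/\eps^2)$ samples \cite{ADS2}. They also showed that, for general Lipschitz losses, no bound in terms of $L_0/\eps$ alone is possible. With $L_0=\Lambda\sup_\omega\|C(\omega)\|_{\rm op}$ we may take $L^2=\min(m_2,n_1)L_0^2$. Our first bound therefore never exceeds theirs by more than a logarithmic factor. For fixed $m_2$ it replaces $n_1/\eps^2$ by $1/\eps^2+\sqrt{n_1}/\eps$, and our other two bounds do not involve $n_1$.

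Several ingredients are borrowed. The random tilt and its change-of-variables formula are used in \cite{ADS2}, and earlier in objective perturbation \cite{CMS}. Extrapolation from a Poisson sample goes back to Good and Toulmin \cite{GT}; see also the Poisson estimator of \cite{BPRF}. Products of first-order differential operators acting on a determinant appear in \cite{MSS}. Our localization step is recursive regularization \cite{AZ,Foster}. The step that yields the Frobenius norm is Theorem~\ref{compare}, which controls the negative part of an extrapolated law by Gaussian widths of the second-stage subgradient sets.

\section{Extrapolated Sample Average Algorithm}\label{alg}
We work in $\R^d$, where $d=n_1$ unless the problem has been restricted to a subspace. Write $\psi=c+\iota_X$ and $F=\psi+\E h$, and suppose that $\psi$ is strongly convex. The property of the recourse function that we use is
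\begin{equation}\label{lip}
|h(x,\omega)-h(x',\omega)|\le\|K(\omega)(x-x')\|\quad(x,x'\in\R^d),
\qquad\|K(\omega)\|_F\le L .
\end{equation}
Section~\ref{two} verifies it with $K=\Lambda C$. It implies $\partial h(x,\omega)\subseteq K(\omega)^T\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. We abbreviate $h_i=h(\cdot,\omega_i)$ and $K_i=K(\omega_i)$. The algorithm has four components.

\begin{itemize}
\item \emph{Tilt covariance.} Given an integer $n$, let $\hat\Sigma$ be the average of $K^TK$ over $n$ pilot scenarios, and set
\begin{equation}\label{gamma}
s^2=4\log n,\qquad \rho=\frac{20L^2\log n}{n},\qquad
\Gamma=\frac{12s^2}{n}(\hat\Sigma+\rho I).
\end{equation}
Since $\tr\hat\Sigma\le L^2$,
\begin{equation}\label{trace}
\tr\Gamma\le 48L^2\frac{\log n}{n}+960\,dL^2\frac{\log^2n}{n^2}.
\end{equation}

\item \emph{Tilted solutions.} For a closed proper strongly convex $\Phi$, let $\mu[\Phi]$ be the law of $\argmin_x\{\Phi(x)-u^Tx\}$ with $u\sim N(0,\Gamma)$. When $\Phi=F$, this minimizer has residual at most $\|u\|$. Thus $\mu[F]$ is the unknown law from which we would like to draw.

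\item \emph{Extrapolation.} Draw $N\sim\mathrm{Poisson}(n)$ and new scenarios $S=(\omega_1,\dots,\omega_N)$. For $w\in[0,\infty)^N$ put $\mu_w=\mu[\psi+\frac1n\sum_iw_ih_i]$, and define
\begin{equation}\label{nu}
\nu_S=\prod_{i=1}^N\Big(1+\frac{\partial}{\partial w_i}\Big)\mu_w\Big|_{w=0}.
\end{equation}
By Theorem~\ref{feas}, this is a finite signed measure on $X$ of total mass one. Draw a candidate from $|\nu_S|/|\nu_S|(\R^d)$.

\item \emph{Stopping test.} Draw
$m=\lceil16(6+\sqrt{2\log(4/\delta)})^2L^2/\eps^2\rceil$
new scenarios. Let $\hat r$ be the exact residual of the corresponding SAA problem, and evaluate it at the candidate.
\end{itemize}

We write $\textsc{Candidate}(\eps)$ for the first three steps, run with the least $n\ge200$ for which the right side of \eqref{trace} is at most $\eps^2/16$. For $\eps\le L$,
\begin{equation}\label{M}
n=O\big(M(d)\log(2M(d))\big),\qquad M(d):=\frac{L^2}{\eps^2}+\frac{\sqrt d\,L}{\eps}.
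\end{equation}

\begin{algorithm}[h]
\caption{Extrapolated Sample Average (ESA) Algorithm}\label{esa}
\For{$k=1,2,\dots$}{
Obtain $\hat x_k$ from $\textsc{Candidate}(\eps/2)$ (basic version), or from $\textsc{Reduced}(\eps/24)$ of Section~\ref{two} (reduced version), using new scenarios\;
Draw a new test sample and compute $\hat r(\hat x_k)$\;
\lIf{$\hat r(\hat x_k)\le3\eps/4$}{set $T=k$ and return $\hat x_T$}
}
\end{algorithm}

\noindent\textbf{Remark.} The Poisson average of the operator in \eqref{nu} is the exponential of the derivative in the direction $\E h$. By Taylor's formula it carries $\mu[\psi]$ to $\mu[F]$. The work lies in showing that little is lost when $\nu_S$ is replaced by $|\nu_S|$.

\section{ESA for Two-stage Linear and Quadratic Programming}\label{two}
Suppose that for each $x\in X$ the second stage has a finite value and a Lagrange multiplier $\pi$ with $\|\pi\|\le\Lambda$. For linear $g$ and $D$ of full row rank, $\Lambda$ can be the largest norm of a dual vertex. For quadratic $g$, such a $\Lambda$ exists when the right-hand sides stay in a bounded set. Consider
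\[
\inf_{y\ge0}\big\{g(y)+\Lambda\|Dy-\xi(\omega)+C(\omega)x\|\big\}.
\]
For $x\in X$ this is at most $h(x,\omega)$, as a feasible $y$ shows. It is at least $\inf_{y\ge0}\{g(y)+\pi^T(\xi-Cx-Dy)\}=h(x,\omega)$. It is therefore a finite convex extension of $h$ to $\R^{n_1}$, and it satisfies \eqref{lip} with $K=\Lambda C$. We use this extension throughout. The residuals $r_\tau$ do not depend on the choice of finite convex extension.

Now let $c$ be $\lambda$-strongly convex with $\beta$-Lipschitz gradient, as for a positive definite quadratic cost, and put $\kappa=\beta/\lambda$. The procedure $\textsc{Reduced}(\eps)$ lowers the dimension before extrapolating.

\begin{enumerate}
\item \emph{Localize.} Let $q=\lceil\log_2(2\kappa)\rceil$, $\lambda_j=2^j\lambda$ and $F_0=F$. For $j=1,\dots,q$, let $z_j$ minimize the SAA of $F_{j-1}$ on $n'=\lceil(96qL/\eps)^2\rceil$ new scenarios, and put $F_j=F_{j-1}+\frac{\lambda_j}2\|\cdot-z_j\|^2$. Set $\bar x=z_q$ and
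\[
\tilde c(x)=\nabla c(\bar x)^T(x-\bar x)+\tfrac\beta2\|x-\bar x\|^2 .
\]
\item \emph{Choose a subspace.} Form $\hat\Sigma$ from a new pilot sample, of the least size $n_0\ge200$ for which $20L^2(\log n_0)/n_0\le\eps^2/4$. Let $\Pi$ be the orthogonal projector onto $\ker A$. Let $V$ be the span of $\Pi\nabla c(\bar x)$, the vectors $\Pi e_j$ for $j\in J$, and the eigenvectors of $\Pi\hat\Sigma\Pi$ with eigenvalue above $\eps^2/4$. Then $V\subseteq\ker A$ and
\begin{equation}\label{dim}
\dim V\le p+1+4L^2/\eps^2 .
\end{equation}
\item \emph{Extrapolate.} Run $\textsc{Candidate}(\eps)$ for $\tilde c+\E h$ on $X\cap(\bar x+V)$, in orthonormal coordinates of $V$. Restriction preserves \eqref{lip}. If $V=\{0\}$, return $\bar x$.
\end{enumerate}

\section{Convergence Properties}\label{conv}
The analysis uses two assumptions. All constants in $O(\cdot)$ are universal.
\begin{itemize}
\item A1: The function $c:\R^{n_1}\to\R$ is $\lambda$-strongly convex for some $\lambda>0$.
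\item A2: For almost every $\omega$ and every $x\in X$, the second stage has a finite value and a multiplier of norm at most $\Lambda$. Moreover, $\Lambda\|C(\omega)\|_F\le L$ and $h(x,\cdot)$ is integrable.
\end{itemize}
If $c$ is merely convex and $X$ has diameter $R<\infty$, add $\frac{\eps}{4R}\|x-x^0\|^2$ for some $x^0\in X$. This gives A1 and changes residuals on $X$ by at most $\eps/2$. For linear $c$ it gives $\kappa=1$.

\subsection{Sample Complexity Analysis}
Let $\Sigma=\E[K^TK]$.

\begin{lemma}\label{cov}
For $n\ge200$, with probability at least $1-1/n$,
\[
\tfrac12(\Sigma+\rho I)\preceq\hat\Sigma+\rho I\preceq\tfrac32(\Sigma+\rho I).
\]
\end{lemma}
\begin{proof}
We use \cite[Theorem 7.7.1]{Tropp}. If $Y$ is a sum of independent centered symmetric matrices with eigenvalues at most $a$, and $\E Y^2\preceq U$, then for $t\ge\|U\|^{1/2}+a/3$,
\[
\Prob(\lambda_{\max}(Y)\ge t)\le\frac{4\tr U}{\|U\|}\exp\Big(\frac{-t^2/2}{\|U\|+at/3}\Big).
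\]
Put $a=L^2/\rho=n/(20\log n)\ge1$ and
\[
W_i=(\Sigma+\rho I)^{-1/2}K_i^TK_i(\Sigma+\rho I)^{-1/2}.
\]
Then $W_i\succeq0$, $\tr W_i\le a$ and $\E W_i\preceq I$. Let $W$ be $\E W_i$ with its largest eigenvalue raised to one. Apply the inequality to $Y=\pm\sum_i(W_i-\E W_i)$ with $U=naW$ and $t=n/2$. The two failure probabilities sum to at most $8(a+1)e^{-3n/(28a)}\le16a/n^2\le1/n$.
\end{proof}

\begin{lemma}\label{test}
Fix $x\in X$ and $\delta'\in(0,1)$. For a test sample of size $m$, with probability at least $1-\delta'$,
\[
|\hat r(x)-r(x)|\le\big(6+\sqrt{2\log(1/\delta')}\big)L/\sqrt m .
\]
\end{lemma}
\begin{proof}
The left side is at most the Hausdorff distance between $\frac1m\sum_i\partial h_i(x)$ and $\partial(\E h)(x)$. In terms of support functions, this distance is
\[
\Delta=\sup_{\|v\|\le1}\Big|\frac1m\sum_ih_i'(x;v)-\E h_1'(x;v)\Big| .
\]
Symmetrization with standard Gaussians $\gamma_i$, together with $h_i'(x;0)=0$, gives
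\[
\E\Delta\le\frac{4\sqrt{\pi/2}}m\,\E\sup_{\|v\|\le1}\sum_i\gamma_ih_i'(x;v).
\]
By \eqref{lip}, $|h_i'(x;v)-h_i'(x;v')|\le\|K_i(v-v')\|$. The Sudakov--Fernique inequality bounds the last expectation by $\E\|\sum_iK_i^T\zeta_i\|\le L\sqrt m$, where the $\zeta_i$ are independent standard Gaussian vectors. Hence $\E\Delta\le6L/\sqrt m$. Changing one scenario changes $\Delta$ by at most $2L/m$, so McDiarmid's inequality finishes the proof.
\end{proof}

\subsection{Feasibility and near-positivity}
We argue first for smooth data and then pass to a limit. Write $\psi=\frac\lambda2\|\cdot\|^2+\psi_0$. Let $\varrho_k$ be a smooth probability density supported in the ball of radius $k^{-2}$. For large $k$ put
\[
\psi^k=\tfrac\lambda2\|\cdot\|^2+\varrho_k*\inf_z\{\psi_0(z)+k\|\cdot-z\|\},\qquad h^k=\varrho_k*h .
\]
These functions are smooth and convex, and $h^k$ satisfies \eqref{lip}. For fixed $k$, the Hessians of $h^k$ are bounded uniformly in $\omega$. The infimum increases to $\psi_0$, and both convolution errors tend to zero uniformly. By strong convexity, for each fixed $w\ge0$ and $u$, the tilted minimizers of the smoothed problems converge to that of the original problem. The same holds for $F^k=\psi^k+\E h^k$. Thus $\mu_w^k\to\mu_w$ and $\mu[F^k]\to\mu[F]$ weakly.

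Let $\phi$ be the density of $N(0,\Gamma)$, and put $\Psi(H,v)=\det(H)\phi(v)$. For a smooth strongly convex $\Phi$, the substitution $u=\nabla\Phi(x)$ shows that $\mu[\Phi]$ has density $\Psi(\nabla^2\Phi,\nabla\Phi)$. At a fixed point $x$, write
\[
(H_0,v_0)=(\nabla^2\psi^k(x),\nabla\psi^k(x)),\qquad
(H_i,v_i)=\tfrac1n(\nabla^2h_i^k(x),\nabla h_i^k(x)).
\]
Let $\mathcal D_i$ differentiate functions of $(H,v)$ in the constant direction $(H_i,v_i)$. By the Cauchy--Binet formula, if $H\succeq0$ then
\begin{equation}\label{cb}
\det\Big(H+\sum_iw_iH_i\Big)\text{ has nonnegative coefficients as a polynomial in }w.
\end{equation}
We denote the coefficient of $\prod_{i\in\alpha}w_i$ by $a_\alpha(H)$.

\begin{theorem}\label{feas}
For each bounded continuous $\varphi$, the map $w\mapsto\mu_w(\varphi)$ extends to an entire function. Formula \eqref{nu} defines a finite signed measure carried by $X$, with $\nu_S(\R^d)=1$. Moreover $\nu_S^k(\varphi)\to\nu_S(\varphi)$, where $\nu_S^k$ has density $\prod_i(1+\mathcal D_i)\Psi(H_0,v_0)$.
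\end{theorem}
\begin{proof}
Fix $R>0$, and let $w\in\mathbb C^N$ satisfy $|w_i|\le R$. The function
\[
\bar\phi(u)=\sup\{|\phi(u+\zeta)|:\zeta\in\mathbb C^d,\ \|\zeta\|\le2RNL/n\}
\]
is integrable on $\R^d$. By \eqref{cb},
\[
\Big|\Psi\Big(H_0+\sum_iw_iH_i,\ v_0+\sum_iw_iv_i\Big)\Big|
\le\det\Big(H_0+R\sum_iH_i\Big)\,\bar\phi\Big(v_0+R\sum_iv_i\Big).
\]
Let $x_R^k(u)$ be the tilted minimizer of $\psi^k+\frac Rn\sum_ih_i^k$, and let $x_R(u)\in X$ be its limit. Changing variables shows that $\mu_w^k(\varphi)$ is entire and that
\[
|\mu_w^k(\varphi)|\le\int|\varphi(x_R^k(u))|\,\bar\phi(u)\,du .
\]
These entire functions are locally bounded uniformly in $k$, and they converge on $[0,\infty)^N$. By Montel's theorem and the identity theorem, they converge locally uniformly together with all their derivatives.

Cauchy's estimate with $R=1$ now gives
$|\nu_S(\varphi)|\le2^N\int|\varphi(x_1(u))|\bar\phi(u)\,du$.
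So $\nu_S$ has a bounded density with respect to a finite measure carried by $X$. Finally, $\mu_w(1)=1$ for all $w$, so $\nu_S(1)=1$.
\end{proof}

Let $\eta=e^{-s^2/2}=n^{-2}$. Let $\mathcal T_i$ be the translation that replaces $v$ by $v-s^2v_i$, and put $\mathcal A_i=1+\mathcal D_i+\eta\mathcal T_i$. All these operators commute.

\begin{lemma}\label{dom}
If $s^2\sum_iv_iv_i^T\prec\Gamma$, then for all $H\succeq0$ and $v\in\R^d$,
\[
\Big|\prod_i(1+\mathcal D_i)\Psi(H,v)\Big|\le\prod_i\mathcal A_i\,\Psi(H,v).
\]
\end{lemma}
\begin{proof}
Let $\phi_0$ be the density of $N(0,\Gamma-s^2\sum_iv_iv_i^T)$, and let the $z_i$ be independent $N(0,s^2)$ variables. Then $\phi(v)=\E\phi_0(v+\sum_iz_iv_i)$. Under this expectation, differentiation along $v_i$ becomes multiplication by $z_i/s^2$, by integration by parts. The translation $\mathcal T_i$ becomes multiplication by $e^{-z_i-s^2/2}$. Hence, for $t\in\{0,1\}$,
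\begin{multline}\label{rep}
\prod_i(1+\mathcal D_i+t\eta\mathcal T_i)\Psi(H,v)\\
=\sum_\alpha a_\alpha(H)\,\E\Big[\phi_0\Big(v+\sum_iz_iv_i\Big)
\prod_{i\notin\alpha}\Big(1+\frac{z_i}{s^2}+te^{-z_i-s^2}\Big)\Big].
\end{multline}
Since $a_\alpha(H)\ge0$, it suffices to show that
\begin{equation}\label{scalar}
|1+z/s^2|\le1+z/s^2+e^{-z-s^2}\qquad(z\in\R).
\end{equation}
This is clear for $z\ge-s^2$. For $z=-s^2-y$ with $y>0$ it reads $2y/s^2\le e^y$, which holds because $s^2\ge1$.
\end{proof}

\begin{theorem}\label{compare}
Condition on the pilot sample, and let $\mathcal E$ be the event
\[
\frac{s^2}{n^2}\sum_{i=1}^NK_i^TK_i\preceq\frac\Gamma2 .
\]
For $n\ge200$ and every Borel set $B$,
\[
\E\big[1_{\mathcal E}\,|\nu_S|(B)\big]\le\mu[F](B)+3/n .
\]
\end{theorem}
\begin{proof}
By \eqref{gamma}, $\Gamma\succeq60s^4L^2n^{-2}I$. Thus every scenario satisfies
\begin{equation}\label{one}
\frac{s^2}{n^2}K^TK\preceq\frac\Gamma4,\qquad
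\frac{s^2}n\|K\Gamma^{-1/2}\|_F\le\frac12 .
\end{equation}
Fix $k$ in Steps 1--3, and also fix $x$ in Steps 1 and 2.

\emph{Step 1: a Poisson identity.} Let $\Psi'$ be $\Psi$, or its image under finitely many fixed operators of the form $\mathcal A_i$. Put $(\bar H,\bar v)=n\E(H_1,v_1)$. For an independent Poisson sample of mean size $tn$, with $0\le t\le1$,
\begin{equation}\label{poi}
\E\prod_i\mathcal A_i\Psi'(H,v)
=\sum_{j\ge0}\frac{(tn\eta)^j}{j!}\,
\E\Psi'\Big(H+t\bar H,\ v+t\bar v-s^2\sum_{l=1}^jv_l\Big).
\end{equation}
To see this, expand the product and use $\E\binom Nj=(tn)^j/j!$. The left side becomes $\exp(tn\E\mathcal D_1+tn\eta\E\mathcal T_1)\Psi'$. By Taylor's formula, $\exp(tn\E\mathcal D_1)$ translates the entire function $\Psi'$ by $t(\bar H,\bar v)$. Expanding the other exponential gives \eqref{poi}.

All these series and expectations converge absolutely. Indeed, the directions $(H_i,v_i)$ are bounded, and $\det$ is a polynomial. Fourier inversion bounds the derivatives of $\phi$ of order $j$ along unit directions by $C_0^{j+1}\sqrt{j!}$, uniformly in $v$, with $C_0$ depending only on $\Gamma$.

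\emph{Step 2: removing the event.} Let the scenarios arrive as a Poisson process of rate $n$, so that $S$ consists of the arrivals in $[0,1]$. Let $\sigma$ be the first time at which the running sum violates the inequality defining $\mathcal E$. Then $\mathcal E=\{\sigma>1\}$.

We have $v_iv_i^T\preceq n^{-2}K_i^TK_i$. By \eqref{one}, the arrivals up to and including time $\sigma$ therefore satisfy $s^2\sum_iv_iv_i^T\preceq3\Gamma/4$. Let $\Psi'$ be the result of applying their operators $\mathcal A_i$ to $\Psi$. Lemma~\ref{dom} shows that $\Psi'(H,v)\ge0$ for all $H\succeq0$ and all $v$.

Put $Y=\prod_{i\le N}\mathcal A_i\Psi(H_0,v_0)$. The strong Markov property and \eqref{poi}, with $t=1-\sigma$, give $\E[1_{\{\sigma\le1\}}Y]\ge0$. On $\mathcal E$, Lemma~\ref{dom} bounds the density of $|\nu_S^k|$ at $x$ by $Y$. Consequently
\begin{equation}\label{pt}
\begin{aligned}
\E\Big[1_{\mathcal E}\frac{d|\nu_S^k|}{dx}(x)\Big]&\le\E Y\\
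&=\det\nabla^2F^k(x)\sum_{j\ge0}\frac{(n\eta)^j}{j!}\,
\E\phi\Big(\nabla F^k(x)-s^2\sum_{l=1}^jv_l\Big).
\end{aligned}
\end{equation}

\emph{Step 3: integration.} The term $j=0$ in \eqref{pt} is the density of $\mu[F^k]$. For $j\ge1$ the shift depends on $x$, but it always lies in
\[
Z_j=\frac{s^2}n\sum_{l=1}^jK_l^T\mathbb B,
\]
and this set does not depend on $x$. After substituting $u=\nabla F^k(x)$, it remains to bound $\int\sup_{z\in Z_j}\phi(u-z)\,du$.

Vitale's inequality \cite{Vitale} states that a bounded centered Gaussian process $(G_z)$ satisfies
\[
\E\exp\sup_z\big(G_z-\tfrac12\E G_z^2\big)\le\exp\E\sup_zG_z .
\]
Apply it to $G_z=\zeta^T\Gamma^{-1/2}z$, with $\zeta$ standard Gaussian. The left side is exactly our integral. By \eqref{one},
\[
\int\sup_{z\in Z_j}\phi(u-z)\,du
\le\exp\Big(\frac{s^2}n\sum_{l=1}^j\E_\zeta\|K_l\Gamma^{-1/2}\zeta\|\Big)
\le e^{j/2}\le2^j .
\]
The terms $j\ge1$ in \eqref{pt} therefore have total integral at most $e^{2n\eta}-1\le3/n$. For every continuous $\varphi:\R^d\to[0,1]$ we obtain
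\[
\E\big[1_{\mathcal E}|\nu_S^k|(\varphi)\big]\le\mu[F^k](\varphi)+3/n .
\]

\emph{Step 4: the limit.} The number $|\nu_S|(\varphi)$ is the supremum of $\nu_S(\varphi')$ over continuous $\varphi'$ with $|\varphi'|\le\varphi$. By Theorem~\ref{feas}, it is at most $\liminf_k|\nu_S^k|(\varphi)$. Fatou's lemma gives the last display without the index $k$. The indicator of $B$ is a limit of such functions $\varphi$ in $L^1$ of the finite measure $\E[1_{\mathcal E}|\nu_S|]+\mu[F]$, and the theorem follows.
\end{proof}

\subsection{Convergence Rate and Optimality Condition}
Our main result is the following, with $M(\cdot)$ as in \eqref{M}.

\begin{theorem}\label{main}
Assume A1 and A2, and let $0<\eps\le L$ and $0<\delta\le1/2$. Algorithm~\ref{esa} returns a point $\hat x_T\in X$ with
\[
\E[T]\le3,\qquad\Prob\big(r(\hat x_T)\le\eps\big)\ge1-\delta
\]
in each of the following cases.
\begin{itemize}
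\item[(a)] The basic version is used. The expected number of scenarios is then
\[
O\Big(M(n_1)\log(2M(n_1))+\frac{L^2}{\eps^2}\log\frac1\delta\Big).
\]
\item[(b)] The gradient of $c$ is $\kappa\lambda$-Lipschitz and the reduced version is used. The expected number of scenarios is then
\[
O\Big(M(p)\log(2M(p))+\frac{L^2}{\eps^2}\Big(\log\frac1\delta+\log^3(2\kappa)\Big)\Big).
\]
\end{itemize}
\end{theorem}

For $p=0$, the case considered in \cite{ZS}, part (b) contains no dimension. A tolerance on the active set gives the same for every $p$.

\begin{corollary}\label{tol}
In the setting of Theorem~\ref{main}(b), let $\tau>0$, and let $x^0\in X$ satisfy $x_j^0\ge\tau/2$ for all $j\in J$. Put $B_0=\|\nabla c(x^0)\|+2L$ and $\kappa_\tau=\kappa(1+4B_0/(\lambda\tau))$. An expected number
\[
O\Big(\frac{L^2}{\eps^2}\Big(\log\frac L{\eps\delta}+\log^3(2\kappa_\tau)\Big)\Big)
\]
of scenarios suffices to find a point $\hat x$ that, with probability at least $1-\delta$, lies in $X$ and has $r_\tau(\hat x)\le\eps$.
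\end{corollary}

A standard two-point argument shows that the leading term is needed.

\begin{theorem}\label{lower}
Let $\eps\le L/4$ and $\delta\le1/4$. Suppose that an algorithm achieves $r\le\eps$ with probability at least $1-\delta$ on all instances satisfying A1 and A2. Then on some instance with $p=0$ and $\kappa=1$ it draws at least $L^2\log(1/\delta)/(64\eps^2)$ scenarios in expectation.
\end{theorem}

In particular, Theorem~\ref{main}(b) is optimal up to a constant factor when $p=O(L^2/\eps^2)$, $\kappa=O(1)$ and $\delta\le\eps/L\le1/4$. The proof of Theorem~\ref{main} uses one lemma for each way of producing a candidate.

\begin{lemma}\label{cand}
The output $\hat x$ of $\textsc{Candidate}(\eps)$ satisfies
\[
\Prob(r(\hat x)>\eps)\le\frac1{16}+\frac7n<\frac18 .
\]
\end{lemma}
\begin{proof}
Regard $S$ as the first $N$ terms of an infinite sequence of scenarios. Chebyshev's inequality gives $\Prob(N>2n)\le1/n$. Apply Lemma~\ref{cov} to the pilot sample and to the first two blocks of $n$ terms of this sequence. With probability at least $1-4/n$,
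\[
\sum_{i\le N}K_i^TK_i\preceq3n(\Sigma+\rho I)\preceq6n(\hat\Sigma+\rho I),
\]
and then $\mathcal E$ holds.

The set $B=\{r>\eps\}$ is open, because $\partial F$ has a closed graph. Markov's inequality gives $\mu[F](B)\le\tr\Gamma/\eps^2\le1/16$. Since $|\nu_S|(\R^d)\ge\nu_S(\R^d)=1$, the conditional probability that $\hat x\in B$ is at most $|\nu_S|(B)$. Theorem~\ref{compare} now gives the claim.
\end{proof}

\begin{lemma}\label{red}
The output $\hat x$ of $\textsc{Reduced}(\eps)$ lies in $X$ and satisfies $r(\hat x)\le12\eps$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
\emph{Localization.} Let $z_j^*=\argmin F_j$ and $\Delta_j=\|z_j-z_{j-1}^*\|$. Condition on the steps before step $j$. Since $\partial\E h=\E\partial h$ \cite{Bert}, optimality of $z_{j-1}^*$ is witnessed by a measurable selection $G(\omega)\in\partial h(z_{j-1}^*,\omega)$. The SAA of $F_{j-1}$ then has the subgradient $\frac1{n'}\sum_iG(\omega_i)-\E G$ at $z_{j-1}^*$. It is $\lambda_{j-1}$-strongly convex, so $\E[\lambda_j\Delta_j]\le2L/\sqrt{n'}$.

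The proximal map of $F_{j-1}/\lambda_j$ sends $z_j$ to $z_j^*$ and fixes $z_{j-1}^*$. Hence $\|z_j^*-z_{j-1}^*\|\le\Delta_j$, and so $\|z_q^*-z_j\|\le2\sum_{i\ge j}\Delta_i$. Optimality of $z_q^*$ and $\lambda_q\ge\beta$ give
\[
r(z_q^*)+\beta\|z_q^*-\bar x\|
\le\sum_j\lambda_j\|z_q^*-z_j\|+2\lambda_q\Delta_q\le6\sum_j\lambda_j\Delta_j .
\]
The right side has mean at most $12qL/\sqrt{n'}\le\eps/8$. With probability at least $7/8$, therefore,
\begin{equation}\label{loc}
r(z_q^*)+\beta\|z_q^*-\bar x\|\le\eps .
\end{equation}

\emph{The subspace.} By Lemma~\ref{cov}, with probability at least $199/200$, every unit vector $v\in\ker A\cap V^\perp$ has $v^T\Sigma v\le2(\eps^2/4+\eps^2/4)=\eps^2$. Every subgradient $G$ of $\E h$, at any point, then satisfies $G^Tv\le\E\|Kv\|\le\eps$.

By Lemma~\ref{cand}, with probability at least $7/8$ the restricted problem has residual at most $\eps$ at $\hat x$. This means that for some $G\in\partial(\E h)(\hat x)$ and some $\gamma\ge0$ supported on the active constraints, the vector
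\[
\nabla c(\bar x)+\beta(\hat x-\bar x)+G-\sum_j\gamma_je_j
\]
has a component of norm at most $\eps$ in $V$. By the choice of $V$, only $G$ contributes to its component in $\ker A\cap V^\perp$, which thus has norm at most $\eps$. Its component in $(\ker A)^\perp$ is cancelled by a term $A^T\theta$. So the residual $\tilde r$ of $\tilde c+\E h$ on $X$ satisfies $\tilde r(\hat x)\le2\eps$.

\emph{Returning to $c$.} For $x\in X$ we have $|r(x)-\tilde r(x)|\le2\beta\|x-\bar x\|$, so \eqref{loc} gives $\tilde r(z_q^*)\le2\eps$. Since $\tilde c$ is $\beta$-strongly convex,
\[
\beta\|\hat x-z_q^*\|\le\tilde r(\hat x)+\tilde r(z_q^*)\le4\eps .
\]
Hence $\beta\|\hat x-\bar x\|\le5\eps$ and $r(\hat x)\le12\eps$. The three failure probabilities sum to less than $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemmas~\ref{cand} and~\ref{red}, each round produces a feasible candidate, and $r(\hat x_k)\le\eps/2$ with probability at least $1/2$. Given the candidate, Lemma~\ref{test} gives $|\hat r(\hat x_k)-r(\hat x_k)|\le\eps/4$ with probability at least $1-\delta/4$. Each round therefore stops with probability at least $3/8$, and $\E T\le8/3$.

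A round accepts a point with $r>\eps$ with probability at most $\delta/4$. Thus
\[
\Prob(r(\hat x_T)>\eps)\le\frac\delta4\sum_{k\ge1}\Prob(T\ge k)\le\delta .
\]
The rounds are independent, so the expected number of scenarios is $\E T$ times that of one round. Part (a) follows from \eqref{M} and the size of the test. For (b), use \eqref{dim} in \eqref{M}, and add
$qn'=O(L^2\eps^{-2}\log^3(2\kappa))$ and $n_0=O(L^2\eps^{-2}\log(2L/\eps))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{tol}]
Let $X'=\{x:Ax=b,\ x_j\ge\tau/2\ (j\in J)\}$ and $t=\tau/(4\kappa B_0)$. Consider the cost $c+\frac1{2t}\dist(\cdot,X')^2$ on $\{Ax=b\}$, with no inequalities. Its condition number is at most $\kappa_\tau$. The proof of Theorem~\ref{main} uses A2 only through convexity, integrability and \eqref{lip}, so part (b) applies with $p=0$.

Let $\hat x$ be the output and $x'$ its projection onto $X'$. With probability at least $1-\delta$, there are $G\in\partial f(\hat x)$ and $\theta$ with
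\begin{equation}\label{kkt}
\|G+A^T\theta+(\hat x-x')/t\|\le\eps .
\end{equation}
The penalized problem has residual at most $\|\nabla c(x^0)\|+L$ at $x^0$. Strong convexity gives $\lambda\|\hat x-x^0\|\le B_0$, so $\|G\|+\eps\le B_0+\kappa B_0\le2\kappa B_0$. Projecting \eqref{kkt} onto $\ker A$ yields $\|\hat x-x'\|\le2t\kappa B_0=\tau/2$. Hence $\hat x\in X$.

The vector $(\hat x-x')/t$ is normal to $X'$ at $x'$. It therefore equals $A^T\theta'-\sum_j\gamma_je_j$, with $\gamma\ge0$ supported on the indices where $x_j'=\tau/2$. These indices have $\hat x_j\le\tau$, so \eqref{kkt} gives $r_\tau(\hat x)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take $X=\R$, $c(x)=x^2/2$ and
\[
h(x,\omega)=\min\{y_1-y_2:y_1-y_2=\omega x,\ y\ge0\}=\omega x,\qquad\omega\in\{-L,L\}.
\]
Consider the two laws with $\E\omega=\pm2\eps$. Then $r(x)=|x\pm2\eps|$, so the sign of the output identifies the law with error at most $\delta$. The Kullback--Leibler divergence of one scenario is $\mathrm{KL}=a\log\frac{1+a}{1-a}\le4a^2$, where $a=2\eps/L\le1/2$. Wald's inequality for sequential tests \cite{Wald} states that the expected sample size is at least $(1-2\delta)\log\frac{1-\delta}\delta/\mathrm{KL}$. For $\delta\le1/4$ the numerator is at least $\frac14\log\frac1\delta$.
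\end{proof}

\section{Computational Aspects}\label{comp}
A round of ESA is far more expensive than an SCS iteration, and the bound on $\E T$ is not a bound on running time. For general recourse we know no polynomial-time method for drawing from $|\nu_S|$, and we report no experiments. For simple recourse, however, the draw can be replaced by one convex program.

In that case $h(x,\omega)=\sum_j\ell_j(\xi_j-C_jx)$, where $C_j$ is a row of $C$ and $\ell_j$ is convex, $\Lambda_j$-Lipschitz and has one breakpoint. In each scenario, keep one row $j$ with probability proportional to $\Lambda_j\|C_j\|$, and divide its term by that probability. This changes $f$ by at most a constant. The new scenarios have the form $h_i(x)=\ell_i(a_i^Tx)$, with $\ell_i$ now $1$-Lipschitz and
\[
\|a_i\|=\sum_j\Lambda_j\|C_j\|\le\Big(\sum_j\Lambda_j^2\Big)^{1/2}\|C\|_F .
\]
So \eqref{lip} holds with $K_i=a_i^T$, if $L$ is computed from $\Lambda=(\sum_j\Lambda_j^2)^{1/2}$.

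Let $\chi$ be the $N(0,s^2)$ density. For $|t|\le1$, define
\[
\chi_t(z)=\frac{(1+tz/s^2)\chi(z)+\eta\chi(z-s^2)+\eta\chi(z+s^2)}{1+2\eta}.
\]
Applying \eqref{scalar} at $-|z|$ gives $(1+2\eta)\chi_t(z)>|1+tz/s^2|\chi(z)$. Hence $\chi_t$ is a positive probability density, with distribution function $\Xi_t=\Xi_0-t\chi/(1+2\eta)$.

Draw independent uniform variables $U_i$ on $(0,1)$ and put $Z_i(t)=\Xi_t^{-1}(U_i)$. This is increasing in $t$, so $\tilde\ell_i'=Z_i(\ell_i')$ defines a convex function $\tilde\ell_i$. It has the same breakpoint as $\ell_i$, with random slopes. On $\mathcal E$, return
\begin{equation}\label{qp}
\argmin_{x\in X}\Big\{c(x)+\frac1n\sum_i\tilde\ell_i(a_i^Tx)-u^Tx\Big\},\qquad
u\sim N\Big(0,\Gamma-\frac{s^2}{n^2}\sum_ia_ia_i^T\Big).
\end{equation}
Off $\mathcal E$, return any feasible point.

\begin{theorem}
For simple recourse, Theorem~\ref{main} and Corollary~\ref{tol} remain valid when the draw from $|\nu_S|$ is replaced by \eqref{qp}.
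\end{theorem}
\begin{proof}
Fix the samples, with $\mathcal E$ holding. Let $P_S$ be the law of the point \eqref{qp}, and let $\phi_0$ be the density of $u$. First take smoothed data, and put $t_i=\ell_i'(a_i^Tx)$. Each $H_i$ has rank at most one, so the density of $P_S$ is
\[
\sum_\alpha a_\alpha(H_0)\,\E\Big[\phi_0\Big(v_0+\frac1n\sum_iZ_i(t_i)a_i\Big)\prod_{i\in\alpha}Z_i'(t_i)\Big].
\]
Implicit differentiation gives $Z_i'(t)=\chi(z)/((1+2\eta)\chi_t(z))$ at $z=Z_i(t)$. Thus $z_i=Z_i(t_i)$ is integrated against $\chi/(1+2\eta)$ if $i\in\alpha$, and against $\chi_{t_i}$ otherwise. As in \eqref{rep}, the density of $\nu_S$ is the same sum with the weights $\chi$ and $(1+t_iz/s^2)\chi$. It follows that
\[
P_S\ge(1+2\eta)^{-N}|\nu_S| .
\]
As the smoothing vanishes, the derivatives of the $\ell_i$ converge almost everywhere, so the minimizers in \eqref{qp} converge. The inequality passes to the limit as in Step 4 of the proof of Theorem~\ref{compare}.

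Since $|\nu_S|(\R^d)\ge1$, taking complements gives $P_S(B)\le|\nu_S|(B)+2N\eta$. The bound in Lemma~\ref{cand} becomes $1/16+9/n$, which is still below $1/8$.
\end{proof}

When $c$ is quadratic, \eqref{qp} is a convex quadratic program of the same size as an SAA problem. The localization steps and the stopping test are then convex quadratic programs as well.

\section{Conclusion}
When the recourse is measured in the Frobenius norm, a small subgradient of the true two-stage objective can be found and certified from nearly as few scenarios as are needed to estimate a mean. For a smooth first-stage cost, this holds with exact complementarity for up to order $L^2/\eps^2$ inequalities, and with a small active-set tolerance for any number of them. We have not determined whether the term $\sqrt p\,L/\eps$ is necessary beyond that range, whether the logarithms can be removed, or whether the same sample size can be reached in polynomial time for general recourse.

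\end{document}
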